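\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ues}{u^\delta_{\mathrm{es}}}
\newcommand{\udi}{u^\delta_{\mathrm{di}}}
\newcommand{\kdi}{\kappa_{\mathrm{di}}}

\title{\bf Global attitude stabilization of asymmetric rigid bodies via discrete-time IDA-PBC at every sampling period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interconnection and damping assignment passivity-based control (IDA-PBC) of the quaternion attitude dynamics over its exact sampled-data model. The matching and damping equalities are shown to be solvable for every inertia matrix, sampling period and state, with the continuous-time Hamiltonian left unchanged. If the principal moments of inertia are all distinct or all equal, suitable solutions and a hysteretic choice of the quaternion sign give global exponential stability at the sampling instants, for every period. If exactly two moments coincide, the same holds below an explicit period that is independent of the state. The feedback is analytic, with a prescribed damping gain, on an energy sublevel set that exhausts the state space as the period tends to zero. Outside this set the gain is state-dependent and the feedback may be discontinuous.
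\end{abstract}

\section{Introduction}

Pointing a spacecraft or an aerial vehicle requires bringing a rigid body to rest at a prescribed orientation. In continuous time, energy arguments solve this problem with simple quaternion feedbacks \cite{wen,lizarralde}, which can be read as instances of IDA-PBC \cite{ortega}. Since two opposite quaternions describe each attitude, such feedbacks may cause unwinding \cite{bhat}. Choosing the sign with hysteresis removes this defect \cite{mayhew}.

Under sampling, the torque is constant over each period $\delta$ and the continuous-time energy balance is lost. One approach replaces the plant by a discrete model. It includes symplectic energy shaping \cite{kotyczka}, globally stabilizing predictive control on $SO(3)$ \cite{kalabic}, and global passivity-based control of midpoint models of power converters \cite{pid}. The standard transfer of such guarantees to the sampled plant requires a small period \cite{nesic}. A second approach works on the exact sampled-data model, and has produced feedback passivation \cite{passivation}, discrete port-controlled Hamiltonian (pcH) representations \cite{hamiltonian}, energy balancing \cite{balance} and designs for underactuated systems \cite{borja}. To our knowledge, the exact energy-shaping feedbacks in this line of work are obtained as series in $\delta$, for small $\delta$.

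The closest work is that of Mattioni, Moreschini, Monaco and Normand-Cyrot \cite{source}, who apply the discrete-time IDA-PBC of \cite{dida} to the exact sampled attitude dynamics. Their Theorem 4.1 states losslessness, solvability of the damping equality and local asymptotic stability for $\delta<T^\star$. The bound $T^\star$ depends on the current state. A bound that is uniform even near the equilibrium is left open in \cite[Remark 4.2]{source}, and unwinding is also left for future work.

This paper strengthens that theorem in three ways, keeping its Hamiltonian and allowing any stiffness.
\begin{itemize}
\item The matching and damping equalities are solvable at every state, for every body and every $\delta>0$.
\item They have series solutions that converge whenever $\delta(1+|\omega|)$ is below a constant, where $\omega$ is the angular velocity. The constant is the same for all attitudes, which settles the uniformity question.
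\item With hysteresis, and with a damping gain that is state-dependent outside an energy sublevel set, stability at the sampling instants is global and exponential. No bound on $\delta$ is needed unless exactly two principal moments coincide, and in that case we give an explicit one.
\end{itemize}
The main tool is that a single constant torque can stop any rigid body, from any angular velocity, at any prescribed time. If the body stops at half the period, it then retraces its path, so that the shaped energy is exactly conserved over the period. Stopping it slightly earlier or later provides dissipation.

Section \ref{sec:ct} recalls the continuous-time design and Section \ref{sec:sd} states the digital problem. The results are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:end} lists open questions.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathbb S^3$ for the unit sphere of $\R^4$, and $S(a)b=a\times b$. The symbol $\succ0$ means symmetric positive definite, and analytic means real analytic. We use the following properties of the Brouwer degree $\deg(F,O,z)$ of a continuous map on a bounded open set, with $z\notin F(\partial O)$ \cite{deimling}. A nonzero degree implies $z\in F(O)$. The degree is unchanged by homotopies that avoid $z$ on $\partial O$, by small uniform perturbations of $F$ and $z$, and by shrinking $O$ around the solutions. A smooth proper map from an open subset of $\R^3$ to a connected open subset of $\R^3$ has the same degree at all values, and this degree has the parity of the number of preimages of a regular value.

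\section{Attitude equations and energy shaping in continuous time}\label{sec:ct}

With the conventions of \cite{source}, the error quaternion $\eps=\col\{\eps_0,\eps_r\}\in\mathbb S^3$ and the angular velocity $\omega\in\R^3$ obey
\begin{equation}\label{eq:plant}
\dot\eps=\Omega(\omega)\eps=\tfrac12Q(\eps)\omega,\qquad M\dot\omega=S(\omega)M\omega+u,
\end{equation}
where $M\succ0$ is the inertia matrix, $u\in\R^3$ is the torque and
\[
\Omega(\omega)=\frac12\begin{pmatrix}S(\omega)&\omega\\-\omega^\top&0\end{pmatrix},\qquad
Q(\eps)=\begin{pmatrix}\eps_rI-S(\eps_0)\\-\eps_0^\top\end{pmatrix}.
\]
The state is $\zeta=\col\{\eps,\omega\}$ and the target is $\zeta^\star=\col\{\eps^\star,0\}$, with $\eps^\star=\col\{0,1\}$. Note that $Q^\top Q=I$ and $Q^\top(\eps)(\eps-\eps^\star)=\eps_0$.

For a stiffness $\alpha>0$, set $P=\diag(\alpha I,M)$, $K(\omega)=\frac12\omega^\top M\omega$ and
\[
H_d(\zeta)=\tfrac12(\zeta-\zeta^\star)^\top P(\zeta-\zeta^\star)=\alpha(1-\eps_r)+K(\omega).
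\]
The Hamiltonian of \cite{source} is the case $\alpha=1$. Along \eqref{eq:plant},
\begin{equation}\label{eq:power}
\dot K=\omega^\top u,\qquad \dot H_d=\omega^\top\big(u+\tfrac\alpha2\eps_0\big).
\end{equation}
The continuous-time energy-shaping and damping feedbacks are therefore\footnote{The expression of $u_{\mathrm{es}}$ in \cite{source} contains a factor $M^{-1}$. By \eqref{eq:power}, conservation of $H_d$ requires omitting it.}
\begin{equation}\label{eq:ct}
u_{\mathrm{es}}=-\tfrac\alpha2\eps_0,\qquad u_{\mathrm{di}}=-\kappa\omega,\qquad\kappa\succ0 .
\end{equation}

Replacing $\eps$ by $-\eps$ changes neither the attitude nor the equations. Following the hysteresis idea of \cite{mayhew}, we use this freedom as follows.

\smallskip\noindent\emph{Sign rule.} At each sampling instant, including the initial one, $\eps$ is replaced by $-\eps$ if $\eps_r<-\frac12$.

\smallskip
Each such reset lowers $H_d$ by more than $\alpha$. The controller then only receives states in
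\[
\mathcal X=\{\zeta\in\mathbb S^3\times\R^3:\ \eps_r\ge-\tfrac12\},
\]
on which $|\eps-\eps^\star|^2=2|\eps_0|^2/(1+\eps_r)\le4|\eps_0|^2$.

\section{Sampled-data model and problem statement}\label{sec:sd}

By \eqref{eq:power}, the solutions of \eqref{eq:plant} under a constant torque exist for all $t\in\R$. They are analytic in time, initial state and torque. Let $\zeta^+(u)=\col\{\eps^+,\omega^+\}$ be the state reached from $\zeta$ at time $\delta$, before any reset. We write
\[
\bar\zeta=\col\{\bar\eps,\bar\omega\}=\tfrac12\big(\zeta+\zeta^+(u)\big),\qquad
\Delta H_d(\zeta,u)=H_d(\zeta^+(u))-H_d(\zeta).
\]
The discrete gradient $\bar\nabla H_d|_{z}^{z'}=P\big(\frac12(z+z')-\zeta^\star\big)$ satisfies $H_d(z')-H_d(z)=(z'-z)^\top\bar\nabla H_d|_z^{z'}$. The design of \cite{source,dida} has two steps.

\begin{problem}[energy shaping]\label{pb:es}
Find a torque $\ues(\zeta)$ and a skew-symmetric matrix $J_d^\delta(\zeta)$ that solve the discrete matching equation (DME)
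\begin{equation}\label{eq:dme}
\zeta^+(\ues)-\zeta=\delta J^\delta_d\,\bar\nabla H_d|_\zeta^{\zeta^+(\ues)} .
\end{equation}
\end{problem}

The input $u=\ues+v$ then gives the discrete pcH system
\begin{equation}\label{eq:pch}
\zeta^+(\ues+v)=\zeta+\delta J^\delta_d\,\bar\nabla H_d|_\zeta^{\zeta^+(\ues)}+\delta g^\delta_d\,v,\qquad
Y^\delta_d(\zeta,v)=(g^\delta_d)^\top\bar\nabla H_d|_{\zeta^+(\ues)}^{\zeta^+(\ues+v)},
\end{equation}
where $g_d^\delta(\zeta,v)=\delta^{-1}\int_0^1\partial_u\zeta^+(\ues+sv)\,ds$.

\begin{problem}[damping injection]\label{pb:di}
Find a solution $v=\udi(\zeta)$ of the damping equality
\begin{equation}\label{eq:di}
v+\kdi Y^\delta_d(\zeta,v)=0,\qquad\kdi\succ0,
\end{equation}
such that $\ues+\udi$ stabilizes $\zeta^\star$.
\end{problem}

The gain $\kdi$ is constant in \cite{source}. We take $\kdi=\kappa$ on a sublevel set of $H_d$ and let it depend on the state elsewhere.

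\section{Digital attitude stabilization via IDA-PBC}\label{sec:main}

We first establish two facts about constant torques, and then solve the two problems in turn.

\subsection{Motions under a constant torque}

If $(\eps(t),\omega(t))$ solves \eqref{eq:plant} with a constant $u$, so does $(\eps(t_0-t),-\omega(t_0-t))$, with the same $u$ and any $t_0$. We refer to this classical symmetry as \emph{reversal}.

\begin{lemma}\label{lem:rev}
Let $\zeta(t)$ be the solution from $\zeta$ under a constant torque $u$.
\begin{itemize}
\item[(i)] If $\omega(\tau)=0$, then $\eps^+=\eps(2\tau-\delta)$ and $\omega^+=-\omega(2\tau-\delta)$.
\item[(ii)] There are a matrix $G\in\R^{4\times3}$ and an invertible matrix $\Phi\in\R^{3\times3}$, both analytic functions of $(\eps,\delta\omega,\delta^2u)$, such that
\[
\eps^+-\eps=\delta G\bar\omega,\qquad\omega(\delta/2)=\Phi\bar\omega .
\]
Moreover, $G=\frac12Q(\eps)$ when $\delta\omega=\delta^2u=0$.
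\end{itemize}
\end{lemma}

\begin{proof}
(i) The solution and its reversal with $t_0=2\tau$ agree at $t=\tau$, hence at all times.

(ii) Rescaling time replaces $(\delta,\omega,u)$ by $(1,\delta\omega,\delta^2u)$, so let $\delta=1$. The map $f(\omega)=M^{-1}S(\omega)M\omega$ is quadratic, so $f(a)-f(b)=f'(\frac{a+b}2)(a-b)$. Consequently $d(t)=\frac12(\omega(t)+\omega(1-t))$ satisfies
\[
\dot d=f'\Big(\frac{\omega(t)-\omega(1-t)}2\Big)d,\qquad d(0)=\bar\omega .
\]
Thus $d(t)=\Phi(t)\bar\omega$, where $\Phi(t)$ is the fundamental matrix of this linear equation. Take $\Phi=\Phi(\frac12)$. Next, $\tilde\eps(t)=\eps(t)-\eps(1-t)$ satisfies
\[
\dot{\tilde\eps}=\Omega(\omega(t))\tilde\eps+Q(\eps(1-t))d(t),\qquad\tilde\eps(\tfrac12)=0,\qquad\tilde\eps(1)=\eps^+-\eps .
\]
If $U$ is the transition matrix of $\Omega(\omega(t))$, then
\[
G=\int_{1/2}^1U(1,t)\,Q(\eps(1-t))\,\Phi(t)\,dt
\]
has the stated properties.
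\end{proof}

Since $\bar\omega^\top S(\bar\omega)=0$, part (ii) gives the exact factorization
\begin{equation}\label{eq:psi}
\Delta H_d=\delta\,\bar\omega^\top\Psi,\qquad
\Psi(\zeta,u)=M\frac{\omega^+-\omega}\delta-S(\bar\omega)M\omega+\alpha G^\top(\bar\eps-\eps^\star).
\end{equation}

Let $N_\tau(u)$ be the angular velocity reached at time $\tau$ from rest. By reversal, $u$ stops the velocity $\omega$ at time $\tau$ if and only if $N_\tau(u)=-\omega$.

We call the body \emph{asymmetric} if its principal moments are all distinct. Otherwise we denote them by $\mu_\perp,\mu_\perp,\mu_\parallel$, put $\chi=(\mu_\parallel-\mu_\perp)/\mu_\perp$, and let $\omega_3$ be the velocity about the third principal axis. The motion under a constant body-fixed torque is the classical self-excited rigid body problem \cite{leimanis}. The next proof uses its solution by Fresnel integrals for symmetric bodies \cite{bodewadt}. For asymmetric bodies it uses motions close to the known oscillations under a torque about the intermediate axis.

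\begin{lemma}[stopping in a prescribed time]\label{lem:stop}
Let $\tau>0$, $L>0$ and $\omega\in\R^3$. There is a bounded open set $O\subset\R^3$ such that $\deg(N_\tau,O,-\omega)$ is defined and odd.

Suppose also that $\omega\ne0$ and that either the body is asymmetric or $|\chi\omega_3|\tau\le\pi$. Then $O$ can be chosen so that
\begin{equation}\label{eq:sign}
\omega^\top u<0\ \text{ for all }u\in\overline O,\qquad\text{or}\qquad\omega^\top u>L\ \text{ for all }u\in\overline O .
\end{equation}
\end{lemma}

\begin{proof}
We work in right-handed principal axes. It is enough to check \eqref{eq:sign} on the compact set of solutions in $O$, since $O$ can then be shrunk.

\smallskip\noindent\emph{Symmetric bodies.} Put $z=\omega_1+i\omega_2$ and $u_\perp=u_1+iu_2$. Then $\dot\omega_3=u_3/\mu_\parallel$ and $\dot z=-i\chi\omega_3z+u_\perp/\mu_\perp$. Starting from rest,
\[
\omega_3(\tau)=\frac{\tau u_3}{\mu_\parallel},\qquad
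z(\tau)=\frac{\tau u_\perp}{\mu_\perp}\int_0^1e^{-i\vartheta(1-s^2)}ds,\qquad\vartheta=\tfrac12\chi\tau\omega_3(\tau).
\]
The integral never vanishes, because $\int_0^1\sin(\vartheta s^2)\,ds$ has the sign of $\vartheta$. Hence $N_\tau$ is a diffeomorphism of $\R^3$. Furthermore,
\[
u^\top N_\tau(u)=\frac{\tau u_3^2}{\mu_\parallel}+\frac{\tau|u_\perp|^2}{\mu_\perp}\int_0^1\cos\big(\vartheta(1-s^2)\big)ds
\]
is positive if $u\neq0$ and $|\vartheta|\le\pi/2$. This gives the first alternative in \eqref{eq:sign}.

\smallskip\noindent\emph{Asymmetric bodies.} Since $N_\tau(u)=\tau^{-1}N_1(\tau^2u)$, we may take $\tau=1$.

\smallskip\noindent\emph{Step 1: normal form.} Let $\mu_1<\mu_2<\mu_3$ be the principal moments, and put
\[
c_1=\frac{\mu_3-\mu_2}{\mu_1},\quad c_2=\frac{\mu_3-\mu_1}{\mu_2},\quad c_3=\frac{\mu_2-\mu_1}{\mu_3},\quad
\gamma=\frac{\mu_1-2\mu_2+\mu_3}{\mu_3-\mu_1}\in(-1,1).
\]
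Define $x=(p,m,y)$ by $m+p=\sqrt{c_2c_3}\,\omega_1$, $y=\sqrt{c_1c_3}\,\omega_2$ and $m-p=\sqrt{c_1c_2}\,\omega_3$. Then
\begin{equation}\label{eq:nf}
\dot p=-yp+u_p,\qquad\dot m=ym+u_m,\qquad\dot y=p^2-m^2+u_y,
\end{equation}
where $(u_p,u_m,u_y)$ is an invertible linear image of $u$. The kinetic energy is a positive multiple of $p^2+m^2+y^2+2\gamma pm$. Let $x_*=(p_*,m_*,y_*)$ represent the velocity $-\omega$ to be reached. By \eqref{eq:power}, $-\omega^\top u$ is a fixed positive multiple of
\begin{equation}\label{eq:Pi}
\Pi=u_p(p_*+\gamma m_*)+u_m(m_*+\gamma p_*)+u_yy_* .
\end{equation}

If $p_*=m_*=0$, the torque $(0,0,y_*)$ reaches $x_*$ and gives $\Pi=y_*^2$. The variational equations decouple, so the Jacobian of the endpoint map is diagonal with positive entries. This settles that case.

The changes $p\mapsto-p$ and $(p,m,y)\mapsto(m,p,-y)$, applied to the torque as well, preserve \eqref{eq:nf}. They preserve \eqref{eq:Pi} up to the sign of $\gamma$. We may therefore assume $p_*>0$ and $p_*\ge|m_*|$.

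We look for a torque of the form $T^2(a,b,-1)$ with $a,T>0$. It leads from rest to $\mathcal N(a,b,T):=Tx(T)$ at time one, where $x(t)$ now denotes the solution of
\[
\dot p=-yp+a,\qquad\dot m=ym+b,\qquad\dot y=p^2-m^2-1,\qquad x(0)=0 .
\]
With $\varphi(t)=\int_0^ty$ and $W(t)=\int_0^t(ap+bm)$, we have
\begin{equation}\label{eq:id}
pe^{\varphi}=a\int_0^te^{\varphi},\qquad me^{-\varphi}=b\int_0^te^{-\varphi},\qquad\tfrac12|x|^2=W-\varphi .
\end{equation}
So $p>0$ and $m$ has the sign of $b$ for $t>0$. In particular, $W$ is nonnegative and increasing.

\smallskip\noindent\emph{Step 2: counting oscillations.} Call the solution \emph{$c$-regular} on $[0,T]$ if, on this interval,
\[
a\le1,\qquad W\le c,\qquad|m|\le\tfrac12,\qquad pe^\varphi\le\tfrac1{10}.
\]
For such a solution $\dot y\ge-\frac54$. By \eqref{eq:id},
\begin{equation}\label{eq:gauss}
pe^{-|x|^2/2}\le pe^\varphi .
\end{equation}
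When $|y|\le1$, this gives $pe^{-p^2/2}\le e^{5/8}/10<\frac14$, so that $p<\frac12$ or $p>2$. Accordingly, $\dot y<-\frac34$ or $\dot y>2$. Thus $y$ passes through $[-1,1]$ monotonically, alternately downward and upward, and each passage lasts less than $3$. In particular, the zeros of $y$ are simple.

Let $n$ be the number of upward zeros of $y$ in $[0,T]$. We claim that
\begin{equation}\label{eq:count}
n-1\le T\le(2n+2)\big(2c+5+2\log(1/a)\big).
\end{equation}
Between two upward zeros, $y$ descends from $1$ to $-1$, which takes longer than $1$. This proves the lower bound.

For the upper bound, let $\sigma=c-\varphi\ge0$. For $t\le1$ we have $\varphi\ge-1$. For $t\ge1$, \eqref{eq:id} then gives
\[
a\,e^{\sigma-c-1}\le p\le\sqrt{2\sigma}\le e^{\sigma/2}.
\]
In both cases $\sigma\le2(c+1+\log(1/a))$. This number also bounds the length of every interval on which $|y|>1$, because $\dot\sigma=-y$. There are at most $2n+2$ maximal intervals of this kind and at most $2n+2$ passages. The claim follows.

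\smallskip\noindent\emph{Step 3: returning solutions are regular.} Fix $r>|x_*|$ and $c=11r+1$. We show that there is $T_0\ge\max\{1,4r\}$ such that the solution is $c$-regular on $[0,T]$ whenever
\begin{equation}\label{eq:return}
a>0,\qquad T\ge T_0,\qquad|x(T)|\le r/T .
\end{equation}
Let $\theta=\exp(r^2/(2T^2))\le2$. Since $W$ increases, the last identity in \eqref{eq:id} gives $e^{\varphi(t)-\varphi(T)}\le\theta$ on $[0,T]$. The first two identities then give
\begin{equation}\label{eq:est}
|m(t)|\le\theta|m(T)|,\qquad|b|T\le\theta|m(T)|,\qquad p(T)\le\theta aT .
\end{equation}
Hence $|m|\le\frac12$ and $\dot y\ge-\frac54$, so that $y\le2$ on $[T-1,T]$. Restricting the first integral in \eqref{eq:id} to this interval yields
\begin{equation}\label{eq:a}
a\le e^2p(T)\le e^2r/T .
\end{equation}
Integrating the equation for $y$ gives $\int_0^Tp^2\le2T$. By the Cauchy--Schwarz inequality,
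\[
W(T)\le\sqrt2\,aT+\tfrac12|b|T\le c .
\]
Finally, $pe^\varphi$ increases and $\varphi\le W$, so $pe^\varphi\le e^cr/T$. All the conditions of regularity hold once $T_0$ is large.

\smallskip\noindent\emph{Step 4: a proper map.} Under \eqref{eq:return}, the zeros of $y$ are simple and $\dot y<0$ at both ends of $[0,T]$. The number of upward zeros is therefore locally constant on the set defined by \eqref{eq:return}.

Let $\mathcal B=\{x:|x|<r,\ p>0\}$ and fix an integer $n>T_0+1$. Let $\mathcal W_n$ be the open set of $(a,b,T)$ with $a>0$, $T>T_0$, $\mathcal N(a,b,T)\in\mathcal B$, and exactly $n$ upward zeros in $[0,T]$.

The map $\mathcal N:\mathcal W_n\to\mathcal B$ is proper. Indeed, over a compact subset of $\mathcal B$, the quantity $Tp(T)\le2aT^2$ is bounded away from zero. The upper bound in \eqref{eq:count} is then $O(1+\log T)$, so $T$ is bounded and $a$ is bounded away from zero. Also, $a$ and $b$ are bounded, and $T\ge n-1>T_0$. Every sequence in the preimage thus has a subsequence converging in $\mathcal W_n$.

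\smallskip\noindent\emph{Step 5: the degree is odd.} Consider the points of $\mathcal W_n$ with $b=0$ and $y(T)=0$. At such a point, $T$ is the zero of $y$ that follows the $n$th upward zero, so it is determined by $a$. Since $\dot y(T)\neq0$, these points form the graph of a smooth function $T(a)$ over an open set $\mathcal A\subset(0,1]$. The function $h(a)=T(a)p(T(a))$ is proper from $\mathcal A$ to $(0,r)$.

We show that $\mathcal A$ contains all small $a>0$. For $b=0$ we have $m=0$ and $|x(t)|\le2t$. On $[0,a^{-1/4}]$ it follows that $W\le\sqrt a$ and $pe^\varphi\le ea^{3/4}$, so the solution is $1$-regular. By \eqref{eq:count}, it has more than $n$ upward zeros there if $a$ is small. Let $T$ be the zero following the $n$th one. Then $n-1\le T\le a^{-1/4}$ and $p(T)<\frac12$, and \eqref{eq:gauss} gives $p(T)\le4a^{3/4}$. Hence $a\in\mathcal A$ and $h(a)\le4\sqrt a$.

Thus $h\to0$ as $a\to0$. At every other endpoint of a component of $\mathcal A$ we have $h\to r$, because $h$ is proper and $h(a)\ge e^{-2}a$ by \eqref{eq:a}. Take a regular value $p_0\in(0,r)$ of $h$. It has finitely many preimages: an odd number in the component adjacent to $0$, and an even number in every other component.

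These give all the preimages of $(p_0,0,0)$ in $\mathcal W_n$, since $m(T)=0$ forces $b=0$. At each of them, the Jacobian determinant of $\mathcal N$ is
\[
\pm\,T^2\,\partial_bm(T)\,\dot y(T)\,h'(a)\ne0,
\]
where $\partial_bm(T)>0$ by \eqref{eq:id}. Since $\mathcal B$ is connected, $\mathcal N$ has odd degree at every point of $\mathcal B$, in particular at $x_*$. The parametrization $(a,b,T)\mapsto T^2(a,b,-1)$ is a diffeomorphism onto its image. A small neighborhood $O$ of the compact set of corresponding torques therefore has the first required property.

\smallskip\noindent\emph{Step 6: the sign.} By \eqref{eq:count}, \eqref{eq:est} and \eqref{eq:a}, the preimages of $x_*$ in $\mathcal W_n$ satisfy
\[
T\ge n-1,\qquad p_*/\theta\le u_p\le e^2rT,\qquad|u_m|\le\theta|m_*|,\qquad u_y=-T^2 .
\]
If $y_*\neq0$, then $\Pi=-T^2y_*+O(T)$. For large $n$, one of the alternatives in \eqref{eq:sign} thus holds at all these preimages. If $y_*=0$, we use that $u_m$ has the sign of $m_*$ to obtain
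\[
\Pi\ge\theta^{-1}p_*\big(p_*-|\gamma m_*|\big)-\theta|m_*|\max\big\{0,\ |\gamma|p_*-|m_*|\big\}.
\]
As $n\to\infty$, $\theta\to1$ and the right-hand side tends to the smaller of $p_*(p_*-|\gamma m_*|)$ and $p_*^2+m_*^2-2|\gamma m_*|p_*$. Both are positive, so the first alternative holds for large $n$.
\end{proof}

The set $O$ also contains stopping torques for all nearby $(\tau,\omega)$. In particular, a stopping torque of least norm is a locally bounded function of $\omega$. We call a torque that stops the body at time $\delta/2$ a \emph{reflecting torque}. By Lemma \ref{lem:rev}(i), it gives $\zeta^+=\col\{\eps,-\omega\}$.

\subsection{Main result}

We start with energy shaping.

\begin{proposition}\label{prop:dme}
For all $M\succ0$, $\alpha>0$ and $\delta>0$, the DME \eqref{eq:dme} has a solution at every $\zeta\in\mathbb S^3\times\R^3$. If $\eps\neq\eps^\star$, any reflecting torque can be taken as $\ues(\zeta)$.
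\end{proposition}

\begin{proof}
Let $D=\zeta^+-\zeta$ and $g=P(\bar\zeta-\zeta^\star)$, so that $\Delta H_d=g^\top D$. If $\Delta H_d=0$ and $g\ne0$, the standard choice \cite{mclachlan}
\[
J^\delta_d=\frac{Dg^\top-gD^\top}{\delta|g|^2}
\]
solves \eqref{eq:dme}. A reflecting torque gives $\Delta H_d=0$ and $g=\col\{\alpha(\eps-\eps^\star),0\}$, which settles the case $\eps\ne\eps^\star$. At $\zeta^\star$, take $u=0$.

Now let $\eps=\eps^\star$ and $\omega\ne0$. Every reflecting torque then gives $\Psi=-2M\omega/\delta$. Choose $\xi\in\R^3$ with $\xi\times M\omega\neq0$, and take $O$ from Lemma \ref{lem:stop} with $\tau=\delta/2$. Put $w_s(u)=s\,\Phi\,(\xi\times\Psi)$, with $\Phi$ and $\Psi$ evaluated at $(\zeta,u)$.

Consider the velocity reached at time $\delta/2$ from $-w_s(u)$ under the torque $u$. As a function of $u\in\overline O$, it tends uniformly to $N_{\delta/2}$ as $s\to0$. For small $s$ it therefore equals $-\omega$ at some $u_s\in O$. By reversal, the motion from $\zeta$ under $u_s$ has $\omega(\delta/2)=w_s(u_s)$. Hence $\bar\omega=s\,\xi\times\Psi$, and \eqref{eq:psi} gives $\Delta H_d=0$.

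All accumulation points of $u_s$ as $s\to0$ are reflecting torques. So $\xi\times\Psi\neq0$ for small $s>0$, which gives $\bar\omega\neq0$ and $g\ne0$.
\end{proof}

As the proof shows, the DME is essentially one scalar condition on three torque components, so it does not determine the feedback. The stronger equation $\Psi=0$ selects a branch that continues \eqref{eq:ct}. By Lemma \ref{lem:rev}(ii) and \eqref{eq:psi}, it implies \eqref{eq:dme} with
\begin{equation}\label{eq:J}
J^\delta_d=\begin{pmatrix}0&GM^{-1}\\-M^{-1}G^\top&-M^{-1}S(M\omega)M^{-1}\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:local}
Let $M\succ0$, $\alpha>0$, $\kappa\succ0$ and $\bar\delta>0$. There are $\eta,\rho,\rho_1>0$, depending only on these data, such that the following holds for all $0<\delta\le\bar\delta$ on
\[
\mathcal D_\delta=\{\zeta\in\mathbb S^3\times\R^3:\ \delta^2H_d(\zeta)\le\eta\}.
\]
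\begin{itemize}
\item[(i)] The equation $\Psi=0$ has exactly one solution $\ues$ with $\delta^2|\ues|\le\rho$. For this solution and $\kdi=\kappa$, equation \eqref{eq:di} has exactly one solution $\udi$ with $\delta^2|\udi|\le\rho$. Both vanish at $\zeta^\star$. Both, together with \eqref{eq:J}, are analytic in $(\delta,\zeta)$.
\item[(ii)] If $\delta(1+|\omega|)<\rho_1$, then $\zeta\in\mathcal D_\delta$, and $\ues$, $\udi$ are sums of convergent power series in $\delta$ with constant terms \eqref{eq:ct}.
\item[(iii)] The map $\Lambda(\zeta)=\zeta^+(\ues+\udi)$ does not increase $H_d$. There is $\lambda_0<1$, depending on $\delta$, such that $H_d(\Lambda(\Lambda(\zeta)))\le\lambda_0H_d(\zeta)$ on $\mathcal D_\delta\cap\mathcal X$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $\hat\omega=\delta\omega$, $\hat u=\delta^2u$ and $\hat v=\delta^2v$. The functions $\delta^2\Psi$ and $\delta^2(v+\kappa Y_d^\delta)$ are analytic in $(\delta,\eps,\hat\omega,\hat u,\hat v)$, including at $\delta=0$. In the variables $(\delta,\eps,\hat\omega)$, the compact sets $\{0\le\delta\le\bar\delta,\ \delta^2H_d\le\eta\}$ shrink, as $\eta\to0$, to
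\[
\Sigma=\{0\le\delta\le\bar\delta,\quad\hat\omega=0,\quad\delta(\eps-\eps^\star)=0\}.
\]
On $\Sigma$, both functions vanish at $\hat u=\hat v=0$. At these points $\partial_{\hat u}\hat\omega^+=M^{-1}$ and $\partial_{\hat u}\eps^+=\frac14Q(\eps)M^{-1}$. The Jacobians of the two functions with respect to $\hat u$ and $\hat v$, respectively, are therefore
\[
I+\frac{\alpha\delta^2}{16}M^{-1},\qquad I+\frac\delta2\,\kappa\Big(M^{-1}+\frac{\alpha\delta^2}{16}M^{-2}\Big).
\]
Both are invertible, since a product of two positive definite matrices has positive eigenvalues. The implicit function theorem, applied successively to the two equations along the compact set $\Sigma$, proves (i). After decreasing $\eta$, we may also assume that $\partial_u\Psi$ is invertible at $\ues$ and that
\begin{equation}\label{eq:G}
\|G-\tfrac12Q(\eps)\|\le\tfrac18\quad\text{at }u=\ues+\udi .
\end{equation}

(ii) The set $\Sigma$ contains $\{0\}\times\mathbb S^3\times\{0\}$. By compactness, the solutions $\hat u,\hat v$ extend to bounded holomorphic functions of $(\delta,\hat\omega)$ for $|\delta|,|\hat\omega|<\rho_1$, uniformly in $\eps$. Substituting $\hat\omega=\delta\omega$ gives holomorphic functions of $\delta$ on the disc $|\delta|(1+|\omega|)<\rho_1$. For small $\rho_1$, this inequality also implies $\zeta\in\mathcal D_\delta$.

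For fixed $\zeta$, the unscaled equations are analytic at $\delta=0$, where they read $u+\frac\alpha2\eps_0=0$ and $v+\kappa\omega=0$. They have analytic solutions near $\delta=0$, which equal $\hat u/\delta^2$ and $\hat v/\delta^2$ by uniqueness. These quotients are thus holomorphic on the whole disc, with constant terms \eqref{eq:ct}.

(iii) Fix $\delta$; all estimates below are uniform on the compact set $\mathcal D_\delta$. Let $v=\udi(\zeta)$. By \eqref{eq:pch} and \eqref{eq:di}, $\Delta H_d=-\delta v^\top\kappa^{-1}v\le0$. So $\Lambda(\zeta)\in\mathcal D_\delta$, and $v'=\udi(\Lambda(\zeta))$ is defined.

Equation \eqref{eq:di} gives $Y^\delta_d(\zeta,0)=O(|v|)$. Differentiating \eqref{eq:psi} at $\ues$, where $\Psi=0$, gives $Y^\delta_d(\zeta,0)=(\partial_u\Psi)^\top\bar\omega$. Hence $\bar\omega$ and $\Psi$ are $O(|v|)$ at $\ues$, and so also at $\ues+v$. For the applied torque it follows that
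\[
\eps^+=\eps+O(|v|),\qquad\omega^+=-\omega+O(|v|),\qquad\tfrac2\delta M\omega=\alpha G^\top(\eps-\eps^\star)+O(|v|).
\]
Write the last relation at $\Lambda(\zeta)$ as well, with matrix $G'$, and add the two. This gives
\[
(G+G')^\top(\eps-\eps^\star)=O(|v|+|v'|).
\]
By \eqref{eq:G} and $Q^\top(\eps-\eps^\star)=\eps_0$, we obtain $|\eps_0|\le\frac14|\eps-\eps^\star|+O(|v|+|v'|)$. On $\mathcal X$ we have $|\eps-\eps^\star|\le2|\eps_0|$. So $\eps-\eps^\star$, and then $\omega$, are $O(|v|+|v'|)$. Therefore, for some constants $C,C'>1$,
\[
H_d(\zeta)\le C(|v|^2+|v'|^2)\le C'\big(H_d(\zeta)-H_d(\Lambda(\Lambda(\zeta)))\big),
\]
which proves (iii).
\end{proof}

To go beyond $\mathcal D_\delta$, we need torques that strictly decrease $H_d$. Define
\begin{equation}\label{eq:Tstar}
T^\star=\begin{cases}
\infty&\text{if the principal moments are all distinct or all equal},\\[1mm]
\dfrac{\pi\mu_\perp}{|\mu_\parallel-\mu_\perp|}\sqrt{\dfrac{\mu_\parallel}\alpha}&\text{if exactly two of them coincide}.
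\end{cases}
\end{equation}

\begin{proposition}\label{prop:descent}
Let $0<\delta<T^\star$. For every $\zeta\in\mathcal X\setminus\{\zeta^\star\}$ with $\omega^\top\eps_0\le0$, there is a torque $u$ such that $\Delta H_d(\zeta,u)<0$.
\end{proposition}

\begin{proof}
If $\omega=0$, then $\eps_0\ne0$. The torque $u=-sM\eps_0$ gives $\Delta H_d=-\frac14s\alpha\delta^2|\eps_0|^2+O(s^2)$, which is negative for small $s>0$.

If $K(\omega)>2\alpha$, a torque that stops the body at time $\delta$ gives $H_d(\zeta^+)\le2\alpha<H_d(\zeta)$.

Let $0<K(\omega)\le2\alpha$. For a symmetric body, $|\omega_3|\le2\sqrt{\alpha/\mu_\parallel}$, so $|\chi\omega_3|\delta/2\le\pi$ by \eqref{eq:Tstar}. For every body we can thus take $O$ as in the second part of Lemma \ref{lem:stop}, with $\tau=\delta/2$ and $L=\alpha|\omega|$. Since $-|\omega|\le\omega^\top\eps_0\le0$, the function $\omega^\top(u+\frac\alpha2\eps_0)$ has constant sign on $\overline O$ and is bounded away from zero.

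For each $\tau$ near $\delta/2$, some $u_\tau\in O$ stops the body at time $\tau$. By Lemma \ref{lem:rev}(i) and \eqref{eq:power},
\[
\Delta H_d(\zeta,u_\tau)=H_d(\zeta(2\tau-\delta))-H_d(\zeta)
=(2\tau-\delta)\,\omega^\top\big(u_\tau+\tfrac\alpha2\eps_0\big)+O\big((2\tau-\delta)^2\big).
\]
The remainder is uniform because the torques $u_\tau$ are bounded. The increment is negative for $\tau$ close to $\delta/2$ on the appropriate side.
\end{proof}

\begin{theorem}\label{th:main}
Let $M\succ0$, $\alpha>0$, $\kappa\succ0$ and $\delta>0$. Let $\mathcal D_\delta$ be given by Proposition \ref{prop:local} for some $\bar\delta\ge\delta$.
\begin{itemize}
\item[(i)] Problem \ref{pb:es} is solvable on all of $\mathbb S^3\times\R^3$. Every solution makes \eqref{eq:pch} lossless:
\begin{equation}\label{eq:ebe}
\Delta H_d(\zeta,\ues+v)=\delta\,v^\top Y^\delta_d(\zeta,v).
\end{equation}
\item[(ii)] For every state, every solution $\ues$ and every $\kdi\succ0$, the damping equality \eqref{eq:di} has a solution. All its solutions satisfy $\delta v^\top\kdi^{-1}v\le H_d(\zeta)$.
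\item[(iii)] Let $\delta<T^\star$, with $T^\star$ as in \eqref{eq:Tstar}. There is a locally bounded feedback $u=\ues+\udi$ on $\mathcal X$ whose components solve \eqref{eq:dme} and \eqref{eq:di} with a gain $\kdi(\zeta)\succ0$. On $\mathcal D_\delta\cap\mathcal X$ it is the analytic feedback of Proposition \ref{prop:local}, with $\kdi=\kappa$. Under this feedback and the sign rule, $H_d$ is nonincreasing along the samples $\zeta_k$. There are $C>0$ and $\lambda\in(0,1)$, independent of the initial state, such that
\[
|\zeta_k-\zeta^\star|\le C\lambda^k|\zeta_0-\zeta^\star|\qquad\text{for all }\zeta_0\in\mathcal X,\ k\ge0 .
\]
The target is also stable and globally attractive for the continuous-time trajectories.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Existence is Proposition \ref{prop:dme}. As in \cite{source}, skew-symmetry gives $H_d(\zeta^+(\ues))=H_d(\zeta)$, and the discrete gradient identity between $\zeta^+(\ues)$ and $\zeta^+(\ues+v)$ gives \eqref{eq:ebe}.

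(ii) Let $s\in[0,1]$ and $v+s\kdi Y_d^\delta(\zeta,v)=0$. By \eqref{eq:ebe} and $H_d\ge0$,
\[
\delta v^\top\kdi^{-1}v=-s\,\Delta H_d\le H_d(\zeta).
\]
On a large ball, the map $v\mapsto v+\kdi Y^\delta_d(\zeta,v)$ is thus homotopic to the identity with no zeros on the boundary. It has degree one, and hence a zero.

(iii) The set
\[
\mathcal F=\{\zeta\in\mathcal X:\ \delta^2H_d\ge\eta,\ \ K(\omega)\le3\alpha,\ \ \omega^\top\eps_0\le0\}
\]
is compact and does not contain $\zeta^\star$. By Proposition \ref{prop:descent} and continuity, there are $\beta>0$ and a finite set $\mathcal U$ of torques such that $\min_{u\in\mathcal U}\Delta H_d(\zeta,u)\le-2\beta$ on $\mathcal F$. At $\zeta\in\mathcal X$, apply the first of the following rules whose condition holds.
\begin{itemize}
\item[(a)] If $\zeta\in\mathcal D_\delta$, use the feedback of Proposition \ref{prop:local}.
\item[(b)] If $K(\omega)>3\alpha$, use a torque of least norm that stops the body at time $\delta$.
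\item[(c)] If some $u\in\mathcal U$ gives $\Delta H_d(\zeta,u)\le-\beta$, use the first such torque in a fixed ordering.
\item[(d)] Otherwise, let $\ues$ be a reflecting torque of least norm, and let $\udi$ solve \eqref{eq:di} with $\kdi=s_0\kappa$. The constant $s_0>0$ is chosen below.
\end{itemize}
This feedback is locally bounded, by Lemma \ref{lem:stop} and (ii).

\emph{Structure.} In case (d) we have $\zeta\notin\mathcal F$, so $\omega^\top\eps_0>0$. Then $\eps\neq\eps^\star$, and the reflecting torque solves the DME. In case (b) we have $H_d(\zeta^+)\le2\alpha\le\frac23H_d(\zeta)$, so $\Delta H_d<0$ in both (b) and (c). In these two cases, take any solution $\ues$ of the DME and put $v=u-\ues$ and $Y=Y^\delta_d(\zeta,v)$. By \eqref{eq:ebe}, $v^\top Y<0$. The matrix
\[
\kdi(\zeta)=\Big(I-\frac{YY^\top}{|Y|^2}\Big)+\frac{vv^\top}{|v^\top Y|}
\]
is a sum of two positive semidefinite matrices whose kernels intersect trivially. It is therefore positive definite, and it satisfies $\kdi Y=-v$. So \eqref{eq:dme} and \eqref{eq:di} hold in all four cases, and $H_d$ never increases.

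\emph{Choice of $s_0$.} In case (d), the reflected state $\col\{\eps,-\omega\}$ lies in $\mathcal F$. The reflecting torques used are bounded, and (ii) gives $|\udi|^2\le5\alpha s_0\|\kappa\|/\delta$. By uniform continuity, a small $s_0$ ensures $\min_{u\in\mathcal U}\Delta H_d(\zeta^+,u)\le-\beta$ for all such states. Hence rule (d) is never used twice in a row, unless a reset occurs in between.

\emph{Decay.} The set $\mathcal D_\delta$ is invariant. Any three consecutive steps therefore contain a use of (b), a use of (c), a reset, or two consecutive uses of (a) with no reset between them. Rule (b) multiplies $H_d$ by at most $\frac23$. Two uses of (a) multiply it by at most $\lambda_0$. Outside case (b) we have $H_d\le\max\{5\alpha,\eta/\delta^2\}$, so the drop of at least $\beta$ in (c), or of at least $\alpha$ in a reset, also multiplies $H_d$ by at most a fixed factor less than one.

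Thus $H_d(\zeta_{k+3})\le\lambda_1H_d(\zeta_k)$ for some $\lambda_1<1$ and all trajectories. Since $H_d$ is a positive definite quadratic form in $\zeta-\zeta^\star$, the exponential estimate follows.

Finally, every trajectory enters $\mathcal D_\delta$, which is a neighborhood of $\zeta^\star$. There $u=O(|\zeta-\zeta^\star|)$, so $|\zeta(t)-\zeta^\star|=O(|\zeta_k-\zeta^\star|)$ for $t\in[k\delta,(k+1)\delta)$. This gives stability and convergence between the samples.
\end{proof}

\begin{remark}
A state close to $\col\{-\eps^\star,0\}$ is reset at the initial instant to one close to $\zeta^\star$. Both representatives of the target are thus stable, and no unwinding occurs near either of them.
\end{remark}

\begin{remark}
When exactly two moments coincide, \eqref{eq:Tstar} is only a sufficient bound. Any given period satisfies it if the stiffness is chosen with $\alpha<\pi^2\mu_\parallel/(\chi\delta)^2$.
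\end{remark}

\subsection{Computational aspects}

The coefficients of the series in Proposition \ref{prop:local}(ii) are found by expanding $\Psi=0$ and \eqref{eq:di} in powers of $\delta$. Each coefficient is determined by those already computed, because both Jacobians equal $I$ at $\delta=0$. Since the DME has many solutions, they need not agree with the coefficients listed in \cite{source}.

Let $u^{\delta,[\ell]}$ be the truncation of $\ues+\udi$ at order $\ell$. Cauchy's estimates on the disc of radius $\rho_1/(1+|\omega|)$ give
\[
\big|\ues+\udi-u^{\delta,[\ell]}\big|\le C(1+|\omega|)^2\Big(\frac{\delta(1+|\omega|)}{\rho_1}\Big)^{\ell+1}
\qquad\text{if }\ \delta(1+|\omega|)\le\frac{\rho_1}2,
\]
with $C$ independent of $\ell$, $\delta$ and $\zeta$. For an arbitrary fixed period, linearizing $\Psi=0$ at the target gives
\[
\ues(\zeta)=-\frac\alpha2\Big(I+\frac{\alpha\delta^2}{16}M^{-1}\Big)^{-1}\Big(\eps_0+\frac\delta4\omega\Big)+O(|\zeta-\zeta^\star|^2).
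\]

Outside $\mathcal D_\delta$, the feedback requires a finite table of torques and the solution of equations in three unknowns. This part of Theorem \ref{th:main} is an existence result. It assumes that $M$ is known and that the torque is unconstrained. The torques supplied by Lemma \ref{lem:stop} may be large, and may cause many oscillations within one period.

\section{Examples}\label{sec:ex}

The inertia matrix simulated in \cite{source} is
\[
M=\begin{pmatrix}1.42&0.00867&0.01357\\0.00867&1.73&0.06016\\0.01357&0.06016&2.03\end{pmatrix}.
\]
Its Gershgorin discs are disjoint, so its eigenvalues are distinct and $T^\star=\infty$. Theorem \ref{th:main} applies to this body for every period, stiffness and initial state. For a symmetric body of similar size, with $\mu_\perp=1.5$, $\mu_\parallel=2$ and $\alpha=1$, formula \eqref{eq:Tstar} gives $T^\star=3\sqrt2\,\pi\approx13.3$.

For comparison, let $M=\mu I$ and $\kappa=\kappa_1I$, and apply \eqref{eq:ct} directly through a zero-order hold. About each axis, the linearized closed-loop matrix is
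\[
A=\begin{pmatrix}1-\frac{\alpha\delta^2}{8\mu}&\frac\delta2-\frac{\kappa_1\delta^2}{4\mu}\\[1mm]-\frac{\alpha\delta}{2\mu}&1-\frac{\kappa_1\delta}\mu\end{pmatrix},
\qquad\det(I+A)=2\Big(2-\frac{\kappa_1\delta}\mu\Big).
\]
If $\delta>2\mu/\kappa_1$, then $A$ has an eigenvalue below $-1$ and the target is unstable. With the same $\alpha$ and $\kappa$, Theorem \ref{th:main} gives a globally stabilizing feedback for every $\delta$.

\section{Conclusions and perspectives}\label{sec:end}

The matching and damping equalities for the exactly sampled rigid body are solvable at all states and all periods. With hysteresis and a state-dependent damping gain, they yield global exponential stability at the sampling instants. This holds at every period for asymmetric and spherical bodies, and below the bound \eqref{eq:Tstar} for the remaining ones. We have not determined whether that bound can be removed, whether the damping gain can be kept constant on the whole state space, or how small the torques can be made.

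\end{document}
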